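# When Decision Dependence Turns Distributional Robustness into Optimism: A Sharp Threshold in the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) with decision-dependent moment bounds is commonly solved on a fixed set of $N$ scenarios. Experiments on small instances suggest that it suffers less postdecision disappointment than its decision-independent counterpart. We show that this comparison is governed by a phase transition. Suppose that decisions can shift the means of $n$ demands by up to $\delta$, and that the ambiguity set tolerates an error $\tau<\delta$ in each mean. The transition occurs at $\log N=n\Lambda^*(\delta-\tau)$, where $\Lambda^*$ is the Cramér transform of the demand noise. Above this threshold, the model gives a valid cost bound at every decision. Below it, the decision maker can reduce the ambiguity set to a single favorable distribution, and the min-max problem behaves as a min-min problem. The decision-independent model, in contrast, is robust with polynomially many scenarios. A collapse also occurs for slightly perturbed arbitrary scenario sets and for binary decisions. For a multiproduct newsvendor problem with weak decision dependence, we compute the limiting in-sample and out-of-sample costs of both models. Modeling decision dependence correctly can be strictly worse than ignoring it.

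## 1. Introduction

A principal purpose of distributionally robust optimization (DRO) is to counter the optimizer's curse (Smith and Winkler 2006). The reported cost is a worst case over an ambiguity set, so the true cost should not exceed it. When decisions influence the uncertainty, it is natural to let the ambiguity set move with them (Luo and Mehrotra 2020).

Rahimian and Mehrotra (2026) asked whether this added fidelity is needed and what it costs. They place decision-dependent moment bounds on a sampled, decision-independent support. In experiments with three products, they find less postdecision disappointment than with a decision-independent ambiguity set. They leave a theory of this disappointment gap as an open problem.

In this paper, we give such a theory for problems with many uncertain parameters. A decision-dependent model lets the minimizing player choose the feasible region of the maximizing player. On a finite support, this freedom can remove all of the protection that DRO is meant to provide. We determine how many scenarios are needed to prevent this, including the leading constant in the exponent.

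### 1.1. A Representative Application

A newsvendor chooses prices and order quantities for $n$ products. The ambiguity set contains the distributions on $N$ demand scenarios whose mean equals the mean predicted at the chosen prices. Suppose that she can set prices so that the predicted mean equals one scenario, and that this scenario is a vertex of the convex hull of the data. The ambiguity set is then a point mass, and the model believes that demand is known.

This example requires large price changes. We show that very small changes suffice when $n$ is large. The newsvendor selects many scenarios, for example from calm markets, that span a face of the convex hull. Their average is close to the nominal mean in every coordinate, so a small price change reaches it. At those prices, no other scenario can receive positive probability.

### 1.2. Contributions

- We establish a sharp threshold between robustness and collapse for general Lipschitz costs (Theorem 1). Convexity is not needed, so integer first-stage variables and nonconvex recourse are covered.
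- We bound the disappointment of both models (Corollary 1). Below the threshold, the decision-dependent model is disappointed by at least the difference between the nominal and best-case optimal values, up to $O(\delta)$. The decision-independent model has disappointment at most $O(\delta)$ once $N\ge n^3$.
- We show that careful scenario design does not prevent the collapse: for a slight perturbation of any scenario set of moderate size, min-max is asymptotically min-min (Theorem 2). An approximate collapse also occurs with binary decisions (Theorem 3).
- We compute the limiting disappointment gap exactly for a multiproduct newsvendor problem (Theorem 4).

### 1.3. Literature Review

#### 1.3.1. Decision-Dependent Ambiguity and Its Discretization

Finite-support models with decision-dependent moments are studied by Luo and Mehrotra (2020), Yu and Shen (2022), and Rahimian and Mehrotra (2026). Yu and Shen (2022) observed numerically that small supports can give empty ambiguity sets, and the algorithms of Kang and Bansal (2025) allow for this possibility. Basciftci et al. (2021) use a separate marginal distribution for each customer. Our results concern joint scenarios and do not apply to that formulation.

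Qu et al. (2025) prove out-of-sample guarantees for decision-dependent Wasserstein balls that contain the true distribution. An ambiguity set on sampled scenarios generally does not contain it. For decision-independent sets, Liu et al. (2019) and Lei and Mehrotra (2024) bound the discretization error by the covering radius of the support.

#### 1.3.2. Random Polytopes

The Cramér transform determines volume thresholds for random polytopes (Dyer et al. 1992, Gatzouras and Giannopoulos 2009), and it appears in recent facet counts (Brazitikos and Pafis 2026). Hayakawa et al. (2023) relate membership in a random convex hull to halfspace depth. A similar entropy threshold governs importance sampling (Chatterjee and Diaconis 2018). Our proof of robustness above the threshold adapts this line of reasoning.

The link between faces and unique nonnegative solutions is due to Donoho and Tanner (2005). We also use least-norm certificates (Fuchs 2004), coherence estimates (Donoho and Huo 2001), and Maurey's sampling argument (Pisier 1981).

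#### 1.3.3. Distinguishing Features of This Work

Convex hull thresholds indicate when an ambiguity set is empty. We study the decisions that remain after those with empty sets are removed. The main technical step constructs a face whose vertices follow a prescribed distribution, for every sample size up to the threshold. To our knowledge, neither the resulting passage from worst case to best case nor its threshold has been established before.

### 1.4. Organization

Section 2 formulates the models, and Section 3 presents the threshold. Section 4 treats arbitrary scenario sets and binary decisions. Section 5 analyzes the newsvendor problem, and Section 6 concludes. Proofs are in the Electronic Companion (EC).

**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for a vector of ones, and $\Delta_N$ for the probability simplex. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. All data may depend on $n$ unless called constant or fixed.

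## 2. Problem Formulation

A decision is a pair $(q,y)\in\mathcal Q\times\mathcal Y$, where $\mathcal Y=[-\delta,\delta]^n$. The vector $y$ is the shift in mean demand induced by, for example, prices. The vector $q$ collects all other decisions. A scenario $\xi$ determines a demand vector $d=d(\xi)\in\mathbb R^n$, measured from its nominal mean. Given scenarios $\xi_1,\dots,\xi_N$, let $d_\omega=d(\xi_\omega)$ and

$$
\mathcal P(y)=\bigl\{p\in\Delta_N:\ \|\mathbb E_p[d]-y\|_\infty\le\tau,\ \ \mathbb E_p[g(\xi)]\le\vartheta(y)\bigr\}.\tag{1}
$$

Here $0\le\tau<\delta\le1$. The $s\ge0$ *side constraints* defined by $g$ may, for example, bound second moments.

Let $h(q,y,\xi)$ be the total cost per product, including recourse, and let $V(q,y)=\max_{p\in\mathcal P(y)}\mathbb E_p[h(q,y,\xi)]$. The decision-dependent and decision-independent models are

$$
v_{\rm DD}=\min_{q,\,y:\ \mathcal P(y)\ne\emptyset}V(q,y),
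\qquad
v_{\rm DI}=\min_{q,\,y}\ \max_{p\in\mathcal P(0)}\mathbb E_p[h(q,y,\xi)].\tag{2}
$$

Decisions with empty ambiguity sets are excluded, as Rahimian and Mehrotra (2026) propose. We use the following assumptions.

**A1 (Sampled Scenarios).** The scenarios are independent copies of $\xi=(\zeta,z)\sim P_0$, and $d=f(\zeta)+z$. The *state* $\zeta$ has law $\nu$. The vector $f(\zeta)\in[-1,1]^n$ has mean zero and lies in a subspace $\mathcal F$ of dimension $n_f$. The *noise* $z$ is independent of $\zeta$. Its coordinates are i.i.d. with a fixed, symmetric, nondegenerate law on $[-1,1]$.

The state may contain common demand factors, cost shocks, and any other recourse data.

**A2 (Degree of Decision Dependence).** The number $\rho=\delta-\tau$ is at most a constant $\rho_0<\operatorname{ess\,sup}z_1$, and

$$
\frac{n\rho^2}{(n_f+\log^2n)\log n}\to\infty .
$$

With a bounded number of factors, $\rho$ may therefore be constant or nearly as small as $n^{-1/2}$.

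**A3 (Regular Costs).** For a constant $L$, the set $\mathcal Q\subseteq[-L,L]^{n_q}$ is nonempty and compact, and $n_q,s\le Ln$. The map $\vartheta$ is continuous. The maps $g$ and $h$ are measurable, with values in $[-1,1]^s$ and $[0,1]$, and

$$
|h(q,y,\zeta,z)-h(q',y',\zeta,z')|\le L\Bigl(\|q-q'\|_\infty+\tfrac1n\|y-y'\|_1+\tfrac1n\|z-z'\|_1\Bigr).
$$

### 2.1. Reference Distributions

Let $\Lambda(u)=\log\mathbb E[e^{uz_1}]$, let $\Lambda^*$ be its convex conjugate, and let $t=(\Lambda')^{-1}$, applied coordinatewise to vectors. Define

$$
\Theta=[-\rho,\rho]^n,\qquad I(\theta)=\sum_{j\in[n]}\Lambda^*(\theta_j),\qquad C_n=\max_{\theta\in\Theta}I(\theta)=n\Lambda^*(\rho).
$$

Under the law $P_{\pi,\theta}$, the state has law $\pi$ and the noise is exponentially tilted to have mean $\theta$. That is,

$$
\frac{dP_{\pi,\theta}}{dP_0}(\xi)=\frac{d\pi}{d\nu}(\zeta)\,\exp\bigl(I(\theta)+t(\theta)^\top(z-\theta)\bigr).\tag{3}
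$$

Fix constants $\kappa\ge1$ and $\eta>0$. A distribution $P$ has *slack* $\eta$ if $\mathbb E_P[g]\le\vartheta(y)-\eta e$ for all $y\in\mathcal Y$ with $\|y-\mathbb E_P[d]\|_\infty\le\tau+\eta$. A state distribution $\pi$ is *admissible* if $d\pi/d\nu\le\kappa$, $\mathbb E_\pi[f]=0$, and $P_{\pi,\theta}$ has slack $\eta$ for all $\theta\in\Theta$. Let $\mathcal A$ be the set of admissible distributions. Its members are reweightings of the state that the moment information does not rule out.

**A4 (Nominal Slack).** The nominal distribution $\nu$ is admissible.

This is automatic when $s=0$. For small $\delta$, it also holds for second-moment bands of fixed positive width around nominal values that are Lipschitz in $y$.

### 2.2. Benchmarks and Postdecision Disappointment

Let $H_\pi(q)=\mathbb E_{P_{\pi,0}}[h(q,0,\xi)]$. The optimistic, nominal, and robust values are

$$
v^-=\inf_{q}\inf_{\pi\in\mathcal A}H_\pi(q)\ \le\ v^0=\inf_qH_\nu(q)\ \le\ v^+=\inf_q\sup_{\pi\in\mathcal A}H_\pi(q).
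$$

Let $J(q,y)$ be the expected cost under the true decision-dependent distribution. We require only

$$
|J(q,y)-H_\nu(q)|\le L\delta.\tag{4}
$$

After enlarging $L$, this holds when the decision shifts demand by $y$ and the cost is Lipschitz in demand. The *postdecision disappointments* are $D_{\rm DD}=J(\hat q,\hat y)-v_{\rm DD}$, where $(\hat q,\hat y)$ is any optimal solution, and the analogous quantity $D_{\rm DI}$.

## 3. A Sharp Threshold between Robustness and Optimism

**Theorem 1.** *Suppose that A1–A4 hold, and fix $\varepsilon\in(0,1)$.*

*(i) Suppose that $\log N\ge(1+\varepsilon)C_n$. Then, w.h.p., $\mathcal P(y)\neq\emptyset$ for all $y\in\mathcal Y$, and*

$$
V(q,y)\ge\mathbb E_{P_{\pi,\theta}}[h(q,y,\xi)]-o(1)
$$

*simultaneously for all decisions $(q,y)$, all $\pi\in\mathcal A$, and all $\theta\in\Theta$ with $\|\theta-y\|_\infty\le\tau$.*

*(ii) Suppose that $\log n\le\log N\le(1-\varepsilon)C_n$. There is a deterministic $\theta\in\Theta$, with $\|\theta\|_\infty\le2\sqrt{(\log N)/n}$, that has the following property. For any deterministic $q\in\mathcal Q$ and $\pi\in\mathcal A$, w.h.p. there is $y\in\mathcal Y$ with $\|y-\theta\|_\infty\le\tau+o(1)$ such that $\mathcal P(y)$ consists of a single distribution $\hat p$, and*

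$$
\mathbb E_{\hat p}[h(q,\theta,\xi)]=\mathbb E_{P_{\pi,\theta}}[h(q,\theta,\xi)]+o(1).
$$

*Moreover, w.h.p., some decision has an empty ambiguity set.*

Above the threshold, the adversary can choose $\pi$. Below it, the decision maker can. The consequences for the two models are as follows.

**Corollary 1.** *Under A1–A4 and (4), the following statements hold w.h.p.*

*(i) If $\log N\ge(1+\varepsilon)C_n$, then $v_{\rm DD}\ge v^+-2L\delta-o(1)$ and $D_{\rm DD}\le3L\delta+o(1)$.*

*(ii) If $\log n\le\log N\le(1-\varepsilon)C_n$, then*

$$
v_{\rm DD}\le v^-+L\min\Bigl\{2\delta,\ \tau+4\sqrt{(\log N)/n}\Bigr\}+o(1),
\qquad
D_{\rm DD}\ge v^0-v^--3L\delta-o(1).
$$

*(iii) If $N\ge n^3$, then $v_{\rm DI}\ge v^+-L\delta-o(1)$ and $D_{\rm DI}\le2L\delta+o(1)$.*

In particular, throughout the range $n^3\le N\le e^{(1-\varepsilon)C_n}$,

$$
D_{\rm DD}-D_{\rm DI}\ \ge\ v^0-v^--5L\delta-o(1).
$$

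Ignoring weak decision dependence causes at most $O(\delta)$ disappointment. Incorporating it causes disappointment of order one whenever $v^0-v^-$ is of order one. As $\rho\to0$, the threshold satisfies $C_n\sim n\rho^2/(2\operatorname{Var}z_1)$.

**Remark 1 (Cross-price effects).** With substitution between products, the reachable shifts need not form a cube. Let $\tau=0$ and $\mathcal F=\{0\}$, and let $\mathcal Y$ be any compact convex set with $[-\delta/L,\delta/L]^n\subseteq\mathcal Y\subseteq[-\delta,\delta]^n$. Then Theorem 1, apart from the bound on $\|\theta\|_\infty$, holds with $\Theta=\mathcal Y$ and $C_n=\max_{y\in\mathcal Y}I(y)$. See Section EC.2. ∎

**Remark 2 (A remedy).** Suppose that the true effect of $y$ is a location shift. One can then move each scenario to $d_\omega+y$ and impose moment bounds on the residuals, as in residual-based DRO (Zhu et al. 2024). The feasible weights no longer depend on $y$. If the shifted cost satisfies A3, then Lemma EC.1, with $(q,y)$ in the role of $q$, gives disappointment at most $o(1)$ for $N\ge n^3$. The exponential requirement comes from moving the moments while holding the support fixed. ∎

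## 4. Arbitrary Scenario Sets and Binary Decisions

### 4.1. Arbitrary Scenario Sets

One might hope to avoid the collapse by importance sampling, by pooling data from several past decisions, or by designing the scenarios. The next result allows any scenario set, subject to a small independent perturbation.

Define the value of the *optimistic* problem on the same scenarios by

$$
\underline v=\min_{q,y}\ \min_{p\in\mathcal P(y)}\mathbb E_p[h(q,y,\xi)].
$$

Let $\underline v_\eta$ be the corresponding infimum over those $p$ that have slack $\eta$ and satisfy $\|\mathbb E_p[d]\|_\infty\le\rho-\eta$.

**Theorem 2.** *Let $d_\omega=a_\omega+z_\omega$, where $a_1,\dots,a_N\in[-1,1]^n$ are arbitrary deterministic vectors. Let the entries $z_{\omega j}\in[-1,1]$ be independent and centered, with variances at least $\sigma_0^2$. Suppose that A3 holds and that*

$$
\log^2n\,\log(nN)=o(\sigma_0^4\,n).
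$$

*Then, w.h.p., $\underline v\le v_{\rm DD}\le\underline v_\eta+o(1)$ for every constant $\eta>0$. Suppose in addition that $\tau=s=0$, that $\delta$ is constant, and that some $p^\circ\in\Delta_N$ satisfies $\|\mathbb E_{p^\circ}[d]\|_\infty\le\delta/2$. Then, on the same event,*

$$
\min_{q,y}\ \max_{p\in\mathcal P(y)}\mathbb E_p[h(q,y,\xi)]=\min_{q,y}\ \min_{p\in\mathcal P(y)}\mathbb E_p[h(q,y,\xi)]+o(1),
$$

*where both outer minima are over decisions with nonempty ambiguity sets.*

This theorem needs neither a factor structure nor weak decision dependence, and $\sigma_0$ may tend to zero.

### 4.2. Binary Decisions

In facility location, decisions are binary and cannot place the mean exactly on a face. Suppose that changing the status of facility $j$ shifts the mean demand in market $j$ by $\delta a_j$. Here $a_j=1$ for opening and $a_j=-1$ for closing.

**Theorem 3.** *Suppose that A1 holds, $s=0$, and $\mathcal Y=\prod_j\{0,\delta a_j\}$ for some $a\in\{-1,1\}^n\cap\mathcal F^\perp$. Let $\tau$ and $\delta$ be constants with $\tau<\delta<2\tau$ and $\tau<\operatorname{ess\,sup}z_1$. Let $\mathcal Z$ be a set of states on which $f=0$, with $\nu(\mathcal Z)\ge1/\kappa$.*

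*There is a constant $\beta>0$ such that the following holds whenever $n\le N\le\exp(n^\beta)$. For each fixed $\gamma>0$, w.h.p. there is $y\in\mathcal Y$ with $o(n)$ nonzero entries such that $\mathcal P(y)\neq\emptyset$ and every $p\in\mathcal P(y)$ gives probability at least $1-\gamma$ to states in $\mathcal Z$.*

Thus, changing a vanishing fraction of the facilities can exclude almost all probability from unfavorable states.

## 5. The Disappointment Gap in the Multiproduct Newsvendor Problem

Product $j$ has price $r_0-r_1y_j$ and true demand $\mu+y_j+\zeta+z_j$. The market shock $\zeta\in[-1,1]$ has a fixed law with mean zero and atoms at $-1$, $0$, and $1$. Thus $f(\zeta)=\zeta e$. Each order quantity lies in a fixed compact set $\mathcal Q_0$, which may consist of integers.

Given constant purchase, salvage, and back-order costs $c$, $c_s<r_0$, and $c_b\ge0$, the cost of one product at price $r$ and demand $u$ is

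$$
\psi(q,r,u)=(c-r)q+(r-c_s)(q-u)_++c_b(u-q)_+ .
$$

The cost $h(q,y,\xi)=\frac1n\sum_j\psi(q_j,r_0-r_1y_j,\mu+d_j)$ satisfies A3 and (4) after a fixed affine rescaling. We take $s=0$. For $\tau=0$ and $\mu\ge10$, this is the ambiguity set of Rahimian and Mehrotra (2026) with $\tau_\mu=\underline\tau_\sigma=0$ and $\overline\tau_\sigma=2$, because their second-moment bounds are then redundant.

For scalar $q$, let $\Psi(q,u)=\mathbb E[\psi(q,r_0,\mu+u+z_1)]$, and define

$$
\Psi^-(q)=\Psi(q,0),\qquad\Psi^0(q)=\mathbb E_\nu[\Psi(q,\zeta)],\qquad\Psi^+(q)=\tfrac12\bigl(\Psi(q,-1)+\Psi(q,1)\bigr).
$$

**Theorem 4.** *Suppose that A1 and A2 hold, $\delta\to0$, $N\ge n^3$, and $\log N=o(n)$. Suppose that $\Psi^-$ and $\Psi^+$ have unique minimizers $q^-$ and $q^+$ on $\mathcal Q_0$. Then the in-sample and out-of-sample costs of any optimal solution converge in probability to*

- *$\Psi^-(q^-)$ and $\Psi^0(q^-)$ for the decision-dependent model, if $\log N\le(1-\varepsilon)C_n$;*
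- *$\Psi^+(q^+)$ and $\Psi^0(q^+)$ for the decision-dependent model, if $\log N\ge(1+\varepsilon)C_n$;*
- *$\Psi^+(q^+)$ and $\Psi^0(q^+)$ for the decision-independent model.*

*Hence $D_{\rm DD}-D_{\rm DI}$ tends to zero above the threshold. Below it, the limit is*

$$
\bigl[\Psi^0(q^-)-\Psi^-(q^-)\bigr]+\bigl[\Psi^+(q^+)-\Psi^0(q^+)\bigr],
$$

*where both terms are nonnegative.*

Below the threshold, the decision-dependent newsvendor orders as if there were no market risk.

For example, let $\zeta$ be uniform on $\{-1,0,1\}$, let $z_1$ be uniform on $[-\frac12,\frac12]$, and let $\mathcal Q_0=[\mu-2,\mu+2]$. Take overage cost $c-c_s=1$ and underage cost $r_0-c+c_b=4$. Then $C_n\sim6n\rho^2$, and each minimizer is a $0.8$-quantile. Table 1 gives the limits.

**Table 1.** Exact limiting costs per product, net of the riskless term $(c-r_0)\mu$.

| Model | Order | In-sample | Out-of-sample |
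|---|---|---|---|
| DD, below the threshold | $\mu+0.3$ | $0.4$ | $1.5$ |
| DD, above the threshold | $\mu+1.1$ | $1.3$ | $37/30\approx1.23$ |
| DI | $\mu+1.1$ | $1.3$ | $37/30\approx1.23$ |
| Known distribution | $\mu+0.9$ | $1.2$ | $1.2$ |

## 6. Conclusion

On a fixed finite support, a correctly specified decision-dependent ambiguity set need not be robust. Robustness requires $e^{(1+o(1))n\Lambda^*(\delta-\tau)}$ sampled scenarios. With fewer, the decision maker can select a favorable distribution, and removing decisions with empty ambiguity sets does not prevent this.

Our results are asymptotic in $n$, so they do not contradict the favorable findings for three products. They show that those findings cannot be extrapolated to large problems. The threshold is proved for bounded noise and side constraints with slack. Its counterparts for binding second-moment constraints and for binary decisions remain open.

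---

# Electronic Companion

## EC.1. Preliminaries

We use three standard results.

**Hoeffding's inequality** (Hoeffding 1963). If independent variables $X_i$ lie in intervals of lengths $b_i$, then $\mathbb P(\sum_i(X_i-\mathbb EX_i)\ge u)\le\exp(-2u^2/\sum_ib_i^2)$. The bound also holds for sampling without replacement from a population in a common interval.

**Matrix Chernoff inequality** (Tropp 2012). Let $X_j$ be independent positive semidefinite $k\times k$ matrices with $\|X_j\|\le b$ and $\sum_j\mathbb EX_j\succeq u\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le u/2)\le k\,e^{-u/(8b)}$.

**The net theorem** (Haussler and Welzl 1987, Blumer et al. 1989). There is an absolute constant $c$ with the following property. For any law on $\mathbb R^m$ and $\alpha,\beta\in(0,1)$, an i.i.d. sample of size at least $(c/\alpha)\bigl(m\log(2/\alpha)+\log(2/\beta)\bigr)$ meets every closed halfspace of probability at least $\alpha$, except with probability at most $\beta$.

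For Section EC.2, fix $\rho_1\in(\rho_0,\operatorname{ess\,sup}z_1)$ and let $\sigma^2=\min\{\Lambda''(u):|u|\le t(\rho_1)\}>0$. Since $\Lambda''(u)$ is the variance of a variable in $[-1,1]$, we have $\Lambda''\le1$ everywhere. On $[-\rho_1,\rho_1]$, the function $t=(\Lambda^*)'$ therefore satisfies

$$
1\le t'\le\sigma^{-2},\qquad|t(u)|\le|u|/\sigma^2,\qquad\Lambda^*(u)\ge u^2/2.\tag{EC.1}
$$

Throughout the proofs, $n$ is sufficiently large.

## EC.2. Proofs of Section 3

### Robustness

**Lemma EC.1.** *Under A1–A3, there is a constant $c_0$ with the following property. Let $B\ge0$ and*

$$
\log N\ge B+c_0\sqrt{B\log n}+3\log n .
$$

*Then, w.h.p., the following holds simultaneously for all $(q,y)$, all $\pi\in\mathcal A$, and all $\theta\in\Theta$ with $I(\theta)\le B$ and $\|\theta-y\|_\infty\le\tau$. There is $p\in\mathcal P(y)$ with*

$$
\mathbb E_p[h(q,y,\xi)]\ge\mathbb E_{P_{\pi,\theta}}[h(q,y,\xi)]-O(n^{-1/2}).
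$$

*Proof.* Take a $1/n$-net of $\mathcal Q\times\mathcal Y$ in the supremum norm, of size $e^{O(n\log n)}$. Let

$$
\alpha=(c_1n)^{-1}\exp\bigl(-B-c_1\sqrt{B\log n}\bigr),
$$

where $c_1$ is a large constant. For each net point, with cost function $\bar h(\xi)$, apply the net theorem to the vector $(d,g,\bar h)$. With a union bound over the net, it suffices to have $O\bigl(n(B+\log n)/\alpha\bigr)$ scenarios. Since $e^{\sqrt{B\log n}}\ge1+B$, this holds for $c_0=c_1+1$. Thus, w.h.p., for every net point, the sample meets every closed halfspace in $(d,g,\bar h)$ of $P_0$-probability at least $\alpha$. We work on this event.

Fix $(q,y)$, $\pi$, and $\theta$, and let $\bar h$ correspond to a nearest net point. Put

$$
\gamma=\frac2{\sigma^2\sqrt n},\qquad b=\mathbb E_{P_{\pi,\theta}}[g]+\gamma e,\qquad b_0=\mathbb E_{P_{\pi,\theta}}[\bar h]-\gamma .
$$

Admissibility gives $b\le\vartheta(y)$, and A3 gives $|\bar h-h(q,y,\cdot)|\le2L/n$. It is therefore enough to find $p\in\Delta_N$ with $\mathbb E_p[d]=\theta$, $\mathbb E_p[g]\le b$, and $\mathbb E_p[\bar h]\ge b_0$.

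Suppose that there is none. By separation, there are $u\in\mathbb R^n$, $\lambda\ge0$, and $\lambda_0\ge0$, with $\|u\|_1+\|\lambda\|_1+\lambda_0=1$, such that

$$
\phi(\xi)=u^\top(d-\theta)+\lambda^\top(b-g)+\lambda_0(\bar h-b_0)
$$

is negative at every scenario. Note that $\phi\le3$ everywhere.

Let $\theta'=\theta+\operatorname{sign}(u)/n$ and $P'=P_{\pi,\theta'}$. The relative entropy of $P_{\pi,\theta}$ with respect to $P'$ is at most $\frac12\|t(\theta')-t(\theta)\|_2^2\le1/(2\sigma^4n)$. By Pinsker's inequality, the two expectations of any $[-1,1]$-valued function differ by at most $\gamma/2$. Hence

$$
\mathbb E_{P'}[\phi]\ge\frac{\|u\|_1}n+\frac\gamma2\bigl(\|\lambda\|_1+\lambda_0\bigr)\ge\frac1n,
$$

and so $P'(\phi\ge0)\ge1/(3n)$.

By (EC.1), $I(\theta')\le B+\sigma^{-2}$ and $\|t(\theta')\|_2\le\sigma^{-2}(\sqrt{2B}+n^{-1/2})$. Hoeffding's inequality gives

$$
P'\Bigl(t(\theta')^\top(z-\theta')>\|t(\theta')\|_2\sqrt{2\log(6n)}\Bigr)\le\frac1{6n}.
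$$

Using (3) outside this event, we obtain

$$
P_0(\phi\ge0)\ge\frac1{6n\kappa}\exp\Bigl(-I(\theta')-\|t(\theta')\|_2\sqrt{2\log(6n)}\Bigr)\ge\alpha
$$

for a suitable $c_1$. Some scenario therefore has $\phi\ge0$, a contradiction. ∎

### Reducing the ambiguity set to a point

For $\mathcal J\subseteq[n]$, let $d_{\omega,\mathcal J}$ be the restriction of $d_\omega$ to $\mathcal J$. Call $\mathcal S\subseteq[N]$ *pinnable on* $\mathcal J$ if the following two conditions hold.

- **(P1)** For some $w\in\mathbb R^{\mathcal J}$, the set of maximizers of $\omega\mapsto w^\top d_{\omega,\mathcal J}$ is exactly $\mathcal S$.
- **(P2)** For every nonzero $c\in\mathbb R^{\mathcal S}$ with $e^\top c=0$, the vector $\sum_{\omega\in\mathcal S}c_\omega d_{\omega,\mathcal J}$ has at least two nonzero entries.

**Lemma EC.2.** *Let $\mathcal S$ be pinnable on $\mathcal J$, let $\hat p\in\Delta_N$ be supported in $\mathcal S$, and put $\hat d=\mathbb E_{\hat p}[d]$. There is $\varsigma\in\{-1,1\}^{\mathcal J}$ such that $\mathcal P(y)\subseteq\{\hat p\}$ whenever $y_{\mathcal J}=\hat d_{\mathcal J}+\tau\varsigma$. If instead $y_{\mathcal J}=\hat d_{\mathcal J}+\tau'\varsigma$ with $\tau'>\tau$, then $\mathcal P(y)=\emptyset$.*

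*Proof.* Let $\mathcal W$ be the subspace of vectors $w$ for which $w^\top d_{\omega,\mathcal J}$ is constant on $\mathcal S$. By (P2), $\mathcal W^\perp$ contains no coordinate vector, so no coordinate vanishes identically on $\mathcal W$. Vectors with no zero entries are therefore dense in $\mathcal W$. Condition (P1) is open in $\mathcal W$, so we may choose $w$ in (P1) with no zero entries. Let $\varsigma=\operatorname{sign}(w)$.

If $p\in\mathcal P(y)$, the mean constraints give $w_j(\mathbb E_p[d_j]-\hat d_j)\ge0$ for every $j\in\mathcal J$. By (P1), the sum of these terms is at most zero, with equality only if $p$ is supported in $\mathcal S$. Hence $p$ is supported in $\mathcal S$ and $\mathbb E_p[d_{\mathcal J}]=\hat d_{\mathcal J}$. Condition (P2) now gives $p=\hat p$. If $\tau'>\tau$, every term is strictly positive, which is impossible. ∎

### Constructing a face with a prescribed distribution

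By A2, we can choose $K\to\infty$ so slowly that $n\rho^2/\bigl(K^2(n_f+\log^2n)\log n\bigr)\to\infty$. Set

$$
k=\Bigl\lceil\frac{K\log n}{\rho^2}\Bigr\rceil,\qquad M=\frac{\sigma^2n}{6k}.
$$

Then

$$
k=o(n),\qquad\frac M{n_f+\log^2n}\to\infty,\qquad\frac{M^2}{n\rho^2\log n}\to\infty.\tag{EC.2}
$$

**Lemma EC.3.** *Suppose that A1–A3 hold. Let $\pi\in\mathcal A$, $\theta\in\Theta$, and a $[0,1]$-valued function $\varphi(\xi)$ be deterministic, with $t(\theta)\in\mathcal F^\perp$. Suppose that either*

*(a) $\log N=I(\theta)+M/4$, or*

*(b) $\theta=0$ and $n\le N\le e^{M/4}$.*

*Then, w.h.p., there is a set $\mathcal S$ of $k$ scenarios that is pinnable on $[n]$. Moreover, the averages over $\mathcal S$ of $\varphi$ and of all coordinates of $d$ and $g$ are within $4\rho/\sqrt K$ of their expectations under $P_{\pi,\theta}$.*

*Proof.* Write $P=P_{\pi,\theta}$, $t=t(\theta)$, and $I=I(\theta)$.

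*Step 1: Selection.* Let $\mathcal T=\{\xi:|t^\top(z-\theta)|\le M/8\}$. Since $\|t\|_2^2\le n\rho^2/\sigma^4$, Hoeffding's inequality and (EC.2) give $kP(\mathcal T^c)\to0$.

Put $R=\kappa e^{I+M/8}$ in case (a) and $R=\kappa$ in case (b). By (3), $dP/dP_0\le R$ on $\mathcal T$. Using independent auxiliary randomness, accept scenario $\omega$ with probability

$$
\frac1R\,\mathbf 1\{\xi_\omega\in\mathcal T\}\,\frac{dP}{dP_0}(\xi_\omega).
$$

The number accepted is binomial with mean $NP(\mathcal T)/R$. In both cases, this mean divided by $k$ tends to infinity. Thus at least $k$ scenarios are accepted w.h.p. Let $\mathcal S$ consist of the first $k$ of them.

Conditionally on their existence, the selected scenarios are i.i.d. with law $P(\cdot\mid\mathcal T)$. Their joint law is within $o(1)$ of $P^{\otimes k}$ in total variation. Under $P^{\otimes k}$, each of the $O(n)$ averages in the statement deviates by more than $4\rho/\sqrt K$ with probability at most $2e^{-2k\rho^2/K}\le2n^{-2}$. This proves the assertion about averages.

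*Step 2: A lower eigenvalue bound.* Let $U$ be the $k\times n$ matrix with rows $(z_\omega-\theta)^\top$, $\omega\in\mathcal S$. Let $\Pi$ be the orthogonal projector onto $\mathcal F^\perp$, and let $\tilde U=U\Pi$.

Under $P^{\otimes k}$, the columns of $U$ are independent and centered. They have squared norms at most $4k$ and covariance matrices at least $\sigma^2\mathrm{Id}$. The matrix Chernoff inequality gives $\lambda_{\min}(UU^\top)\ge\sigma^2n/2$, except with probability at most $ke^{-\sigma^2n/(32k)}=o(1)$.

The positive semidefinite matrix $UU^\top-\tilde U\tilde U^\top$ has expected trace at most $kn_f=o(n)$. By Markov's inequality, w.h.p.,

$$
\lambda_{\min}(\tilde U\tilde U^\top)\ge\sigma^2n/4.\tag{EC.3}
$$

*Step 3: A hyperplane through the selected scenarios.* Define

$$
\chi=\tilde U^\top(\tilde U\tilde U^\top)^{-1}(Me-Ut),\qquad w=t+\chi .
$$

Then $w\in\mathcal F^\perp$ and $Uw=Me$. Hence $w^\top(d_\omega-\theta)=M$ for all $\omega\in\mathcal S$. Because the selected scenarios lie in $\mathcal T$, the entries of $Me-Ut$ are at most $9M/8$ in absolute value. By (EC.3),

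$$
\|\chi\|_2^2\le\frac{4k(9M/8)^2}{\sigma^2n}=\frac{81}{96}M\le M .
$$

Let $\mathcal H=\{\xi:w^\top(d-\theta)\ge M\}$. Since $\Lambda''\le1$, we have $\Lambda(w_j)\le\Lambda(t_j)+\theta_j\chi_j+\chi_j^2/2$. For fixed $w$, the identity $w^\top d=w^\top z$ and Markov's inequality give

$$
P_0(\mathcal H)\le\exp\Bigl(-M+\sum_j\Lambda(w_j)-w^\top\theta\Bigr)\le\exp\bigl(-M-I+\tfrac12\|\chi\|_2^2\bigr)\le e^{-I-M/2}.\tag{EC.4}
$$

*Step 4: Excluding all other scenarios.* For each $\omega\in[N]$, repeat the construction with scenario $\omega$ deleted, keeping the other acceptance decisions. Call the resulting set $\mathcal H^{(\omega)}$. Let it be empty if fewer than $k$ scenarios are accepted or if (EC.3) fails.

The set $\mathcal H^{(\omega)}$ is independent of $\xi_\omega$. By (EC.4),

$$
\mathbb P\bigl(\xi_\omega\in\mathcal H^{(\omega)}\text{ for some }\omega\bigr)\le Ne^{-I-M/2}\le e^{-M/4}\to0 .
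$$

When the original construction succeeds and $\omega\notin\mathcal S$, we have $\mathcal H^{(\omega)}=\mathcal H$. Thus (P1) holds w.h.p.

*Step 5: Condition (P2).* Let $c\neq0$ satisfy $e^\top c=0$, and put $u=\sum_{\omega\in\mathcal S}c_\omega d_\omega$. Then $\Pi u=\tilde U^\top c$. By (EC.3) and $k=o(n)$,

$$
\|u\|_2\ge\tfrac12\sigma\sqrt n\,\|c\|_2>2\sqrt k\,\|c\|_2\ge\|u\|_\infty .
$$

Therefore $u$ has at least two nonzero entries. ∎

### Proof of Theorem 1

*(i)* We have $C_n\ge n\rho^2/2$, so $C_n/\log n\to\infty$. Lemma EC.1 thus applies with $B=C_n$. Every $\theta\in\Theta$ has $I(\theta)\le C_n$, and every $y\in\mathcal Y$ is within $\tau$ of $\Theta$. Together with A4, this proves the claim.

*(ii)* Let $a$ be a vertex of the polytope $\mathcal F^\perp\cap[-1,1]^n$. At least $n-n_f$ of its entries equal $\pm1$. For $u\ge0$, let $\theta(u)=(\Lambda'(ua_j))_{j\in[n]}$. Then $t(\theta(u))=ua\in\mathcal F^\perp$. By symmetry of the noise,

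$$
\|\theta(u)\|_\infty=\Lambda'(u),\qquad I(\theta(u))\ge(n-n_f)\,\Lambda^*(\Lambda'(u)).\tag{EC.5}
$$

Put $\varepsilon_1=\varepsilon\sigma^2/4$. Convexity and (EC.1) give

$$
\Lambda^*((1-\varepsilon_1)\rho)\ge\Lambda^*(\rho)-\varepsilon_1\rho^2/\sigma^2\ge(1-\varepsilon/2)\Lambda^*(\rho).\tag{EC.6}
$$

Since $n_f=o(n)$, the continuous function $I(\theta(u))$ takes every value in $[0,(1-\varepsilon)C_n]$ while $\Lambda'(u)\le(1-\varepsilon_1)\rho$.

If $\log N>M/4$, choose such a $\theta=\theta(u)$ with $I(\theta)=\log N-M/4$. Otherwise, choose $\theta=0$. In both cases, (EC.1) and (EC.5) give $\|\theta\|_\infty\le2\sqrt{(\log N)/n}$.

Apply Lemma EC.3 with $\varphi=h(q,\theta,\cdot)$. Let $\hat p$ be uniform on $\mathcal S$, and set $y=\hat d+\tau\varsigma$ as in Lemma EC.2. Then

$$
\|y-\theta\|_\infty\le\tau+\frac{4\rho}{\sqrt K},\qquad\|y\|_\infty\le(1-\varepsilon_1)\rho+\tau+\frac{4\rho}{\sqrt K}<\delta .
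$$

The distribution $\hat p$ satisfies the mean constraints by construction. It satisfies the side constraints because $P_{\pi,\theta}$ has slack $\eta$ and $4\rho/\sqrt K\le\eta$. Lemma EC.2 gives $\mathcal P(y)=\{\hat p\}$.

Finally, $y$ is interior to $\mathcal Y$. A slightly longer step along $\varsigma$ remains in $\mathcal Y$ and gives an empty ambiguity set. ∎

*Proof of Remark 1.* The inner cube gives $C_n\ge n\delta^2/(2L^2)$, so part (i) is unchanged. For part (ii), let $y^*$ maximize $I$ on $\mathcal Y$. Applying (EC.6) to each coordinate gives $I((1-\varepsilon_1)y^*)\ge(1-\varepsilon/2)C_n$. We can therefore choose $\theta$ on the segment from $0$ to $(1-\varepsilon_1)y^*$. By convexity, $\mathcal Y$ contains the cube of radius $\varepsilon_1\delta/L$ around $\theta$, and the rest of the proof applies. ∎

### Proof of Corollary 1

A tilted law and the original law of $z_j$ are stochastically ordered. Their quantile coupling therefore has expected absolute difference $|\theta_j|$. By A3,

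$$
\bigl|\mathbb E_{P_{\pi,\theta}}[h(q,y,\xi)]-H_\pi(q)\bigr|\le L\bigl(\|y\|_\infty+\|\theta\|_\infty\bigr).\tag{EC.7}
$$

For (i), Theorem 1(i) and (EC.7) give, uniformly over all decisions,

$$
V(q,y)\ge\sup_{\pi\in\mathcal A}H_\pi(q)-2L\delta-o(1).\tag{EC.8}
$$

For (iii), Lemma EC.1 with $B=0$ and $\theta=y=0$, followed by the Lipschitz bound in $y$, gives uniformly

$$
\max_{p\in\mathcal P(0)}\mathbb E_p[h(q,y,\xi)]\ge\sup_{\pi\in\mathcal A}H_\pi(q)-L\delta-o(1).\tag{EC.9}
$$

Minimizing gives the two bounds on optimal values. Taking $\pi=\nu$ and using (4) gives the two bounds on disappointment.

For (ii), choose $q$ and $\pi$ with $H_\pi(q)\le v^-+1/n$. Theorem 1(ii), A3, and (EC.7) give

$$
v_{\rm DD}\le v^-+L\tau+2L\|\theta\|_\infty+o(1).
$$

The first claim follows from $\|\theta\|_\infty\le\min\{\rho,2\sqrt{(\log N)/n}\}$. The second follows because (4) gives $J\ge v^0-L\delta$ at every decision. ∎

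## EC.3. Proofs of Section 4

### Proof of Theorem 2

Choose integers $k$ with $k/\log n\to\infty$ so slowly that

$$
m=\bigl\lceil100k^2\sigma_0^{-4}\log(nN)\bigr\rceil=o(n).
$$

Let $\mathcal J=[m]$ and $b=\sqrt{24m\log(nN)}$. Then $\sigma_0^2m>2kb$. Put $G_{\omega i}=d_{\omega,\mathcal J}^\top z_{i,\mathcal J}$. By Hoeffding's inequality and a union bound over $N^2$ pairs, w.h.p.,

$$
G_{ii}\ge\sigma_0^2m-b,\qquad|G_{\omega i}|\le b\quad(\omega\ne i).
$$

The rest of the proof is deterministic on this event.

*Every nonempty set $\mathcal S$ of at most $k$ scenarios is pinnable on $\mathcal J$.* The submatrix $G_{\mathcal S\mathcal S}$ is diagonally dominant with margin at least $\sigma_0^2m-kb>kb$, both by rows and by columns. The solution of $G_{\mathcal S\mathcal S}c=e$ therefore has $\|c\|_\infty<1/(kb)$. For $w=\sum_{i\in\mathcal S}c_iz_{i,\mathcal J}$, the score $w^\top d_{\omega,\mathcal J}$ equals $1$ on $\mathcal S$ and is less than $1$ elsewhere. This proves (P1).

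For (P2), let $u=\sum_{\omega\in\mathcal S}c_\omega d_{\omega,\mathcal J}$ with $c\ne0$, and choose $i$ with $|c_i|=\|c\|_\infty$. Diagonal dominance gives $|z_{i,\mathcal J}^\top u|>kb\|c\|_\infty$. If $u$ had at most one nonzero entry, the left side would be at most $\|u\|_\infty\le2k\|c\|_\infty$. This contradicts $b\ge2$.

*Approximating an optimistic solution.* Let $(q,y,p)$ be feasible in the definition of $\underline v_\eta$. Draw $k$ scenarios independently from $p$, and put

$$
\eta_n=\sqrt{8\log(4(n+s+1))/k}=o(1).
$$

By Hoeffding's inequality, with probability at least $1/2$, their empirical distribution reproduces the $p$-expectations of $h(q,y,\cdot)$ and of all coordinates of $d$ and $g$ to within $\eta_n$. Fix such an empirical distribution $\hat p$, and let $\hat d$ be its mean demand.

Take $\varsigma$ from Lemma EC.2, and define

$$
y'_j=\hat d_j+\tau\varsigma_j\quad(j\in\mathcal J),\qquad y'_j=y_j+\hat d_j-\mathbb E_p[d_j]\quad(j\notin\mathcal J).
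$$

Then $\|y'-\hat d\|_\infty\le\tau$ and $\|y'-\mathbb E_p[d]\|_\infty\le\tau+\eta_n$. Once $\eta_n\le\eta$, we have $y'\in\mathcal Y$, and the slack of $p$ gives $\hat p\in\mathcal P(y')$. Hence $\mathcal P(y')=\{\hat p\}$.

Since $\|y'-y\|_1/n\le\eta_n+2\tau m/n$, we obtain

$$
v_{\rm DD}\le V(q,y')\le\mathbb E_p[h(q,y,\xi)]+\eta_n+L(\eta_n+2\tau m/n).
$$

Thus $v_{\rm DD}\le\underline v_\eta+o(1)$. The inequality $\underline v\le v_{\rm DD}$ is immediate.

For the last assertion, let $(q,y,p)$ attain $\underline v$, and take $\eta<\delta/2$. Replace $p$ by $(1-2\eta/\delta)p+(2\eta/\delta)p^\circ$, and replace $y$ by the new mean. This mean has norm at most $\delta-\eta$, and the cost changes by $O(\eta)$. Hence $\underline v_\eta\le\underline v+O(\eta)$. Since $\eta>0$ is arbitrary, the claim follows. ∎

### Proof of Theorem 3

Since $0<\rho<\tau$, we can choose a constant $A$ with $\Lambda^*(\rho)<1/A<\Lambda^*(\tau)$. Put

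$$
k=\lceil A\log n\rceil,\qquad\beta=\tfrac13\bigl(1-A\Lambda^*(\rho)\bigr),\qquad m=\lceil n^{2\beta}\rceil,\qquad\gamma'=\gamma\rho/2 .
$$

W.h.p., at least $k$ scenarios have states in $\mathcal Z$. Condition on all states, and let $\mathcal S$ consist of the first $k$ such scenarios. The variables $X_j=\frac1k\sum_{\omega\in\mathcal S}a_jz_{\omega j}$ are i.i.d.

The Chernoff bound gives $\mathbb P(|X_j|>\tau)\le2e^{-k\Lambda^*(\tau)}=o(1/n)$. The lower bound in Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3) gives

$$
\mathbb P(\rho<X_j<\rho+\gamma')\ge e^{-k(\Lambda^*(\rho)+o(1))}=n^{-1+3\beta-o(1)} .
$$

Thus, w.h.p., $|X_j|\le\tau$ for all $j$, and at least $m$ coordinates satisfy $X_j\in(\rho,\rho+\gamma')$.

Choose a set $\mathcal J$ of $m$ such coordinates uniformly at random. Set $y_j=\delta a_j$ on $\mathcal J$ and $y_j=0$ elsewhere. Since $f=0$ on $\mathcal Z$, the uniform distribution on $\mathcal S$ belongs to $\mathcal P(y)$.

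Let $W_\omega=\frac1m\sum_{j\in\mathcal J}a_jd_{\omega j}$. By symmetry, $\mathcal J$ is a uniformly random $m$-subset of $[n]$, and it is independent of the noise outside $\mathcal S$. Also $a^\top f=0$. Apply Hoeffding's inequality to the factor part, using sampling without replacement, and to the noise part. For $\omega\notin\mathcal S$, this gives

$$
\mathbb P(W_\omega>\gamma')\le2e^{-m\gamma'^2/8}=o(1/N).
$$

For $\omega\in\mathcal S$, condition on $\mathcal J$ and on the set of coordinates with $X_j\in(\rho,\rho+\gamma')$. The terms $a_jz_{\omega j}$, $j\in\mathcal J$, are then independent. By exchangeability within $\mathcal S$, their means are at most $\rho+\gamma'$. Hence, w.h.p., $W_\omega\le\rho+2\gamma'$ for all $\omega\in\mathcal S$.

Every $p\in\mathcal P(y)$ therefore satisfies

$$
\rho\le\sum_\omega p_\omega W_\omega\le\rho\sum_{\omega\in\mathcal S}p_\omega+2\gamma' .
$$

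It follows that $\sum_{\omega\in\mathcal S}p_\omega\ge1-\gamma$. ∎

## EC.4. Proof of Theorem 4

Condition on the states. For $u\in[-2,2]$, define

$$
Y_{\omega j}(u)=\mathbf 1\{d_{\omega j}\le u\}-\mathbb P(d_{\omega j}\le u\mid\zeta_\omega).
$$

Since $\log N=o(n)$, Hoeffding's inequality shows that, w.h.p. and uniformly over $\omega\ne\omega'$, each of

$$
\frac{e^\top z_\omega}n,\qquad\frac{z_\omega^\top d_{\omega'}}n,\qquad\frac{z_\omega^\top d_\omega}n-\operatorname{Var}z_1,\qquad\frac1n\sum_j\int_{-2}^2Y_{\omega j}Y_{\omega'j}\,du
$$

is $o(1)$.

Let $p$ belong to any of the ambiguity sets. Then $\|\mathbb E_p[d]\|_\infty\le2\delta=o(1)$. Taking the inner product of $\mathbb E_p[d]$ with $e/n$ gives $\mathbb E_p[\zeta]=o(1)$. Taking it with $z_\omega/n$ gives $\max_\omega p_\omega=o(1)$. Consequently,

$$
\frac1n\sum_j\int_{-2}^2\Bigl(\sum_\omega p_\omega Y_{\omega j}\Bigr)^2du\le4\max_\omega p_\omega+o(1)=o(1).
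$$

For a Lipschitz function $\phi$, integration by parts gives

$$
\phi(d_{\omega j})-\mathbb E[\phi(d_{\omega j})\mid\zeta_\omega]=-\int_{-2}^2\phi'(u)Y_{\omega j}(u)\,du .
$$

Apply this to $\phi(u)=\psi(q_j,r_0,\mu+u)$ and use the Cauchy–Schwarz inequality. Prices differ from $r_0$ by $o(1)$, so

$$
\mathbb E_p[h(q,y,\xi)]=\frac1n\sum_j\mathbb E_p[\Psi(q_j,\zeta)]+o(1),
$$

uniformly over all decisions and all such $p$.

The function $\Psi(q_j,\cdot)$ is convex and Lipschitz. Jensen's inequality and the chord bound on $[-1,1]$, together with $\mathbb E_p[\zeta]=o(1)$, yield

$$
\frac1n\sum_j\Psi^-(q_j)-o(1)\le\mathbb E_p[h(q,y,\xi)]\le\frac1n\sum_j\Psi^+(q_j)+o(1).\tag{EC.10}
$$

For a sufficiently large constant $\kappa$, both the point mass at $0$ and the uniform law on $\{-1,1\}$ are admissible.

Below the threshold, the point mass and Corollary 1(ii) give $v_{\rm DD}\le\Psi^-(q^-)+o(1)$. By (EC.10), both $v_{\rm DD}$ and $\frac1n\sum_j\Psi^-(\hat q_j)$ converge to $\Psi^-(q^-)$. Compactness and uniqueness of the minimizer imply $\frac1n\sum_j|\hat q_j-q^-|\to0$. By (4), the out-of-sample cost converges to $\Psi^0(q^-)$.

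For the two remaining cases, use the uniform law on $\{-1,1\}$ in (EC.8) and (EC.9). With (EC.10), this shows that the objective equals $\frac1n\sum_j\Psi^+(q_j)+o(1)$, uniformly over all decisions. The same argument gives the limits $\Psi^+(q^+)$ and $\Psi^0(q^+)$.

Finally, convexity gives $\Psi^-\le\Psi^0\le\Psi^+$, so both terms in the limiting gap are nonnegative. ∎
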